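\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spl}{\mathrm{split}}

\begin{document}
\begin{frontmatter}

\title{A Polynomial-time Construction of Physics-informed Neural Networks from SMOTE Samples: Poisson's Equation with a Barron Source on a High-dimensional Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling methods for Physics-Informed Neural Networks (PINNs) can select collocation points from a random pool, as RAD does, or synthesize new points on segments between old ones, as the SMOTE step of RSmote does. This paper separates the computational power of the two operations. We consider the Poisson equation with zero boundary values on the unit ball of $\RR^d$, with a source of Barron norm at most $B$ that is known only through point values. From uniform points and two generations of SMOTE points, we construct a tanh network with PINN loss at most $\varepsilon^2$ in time polynomial in $d$, $B$ and $1/\varepsilon$, provided that $2dB/\varepsilon\le e^{c_0d}$ for a small constant $c_0$. In contrast, if standard lattice problems are hard for quantum computers, no polynomial-time method that only selects from a uniform pool can guarantee loss $1/100$, even with exact data and $B=7d$. The synthetic points lie in an exponentially small fraction of the domain. We transfer what is learned there to the whole ball by a three-spheres inequality for Barron functions whose constants do not depend on the dimension. The network is built by a layerwise spectral method rather than gradient descent, and the degree of the polynomial is large.
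\end{abstract}

\end{frontmatter}

\section{Introduction}

High-dimensional partial differential equations (PDEs) are a main motivation for solvers based on neural networks, such as physics-informed neural networks (PINNs) \cite{raissi}. The usual justification rests on Barron's class \cite{barron}. Its members can be approximated by networks of polynomial size, and polynomially many random collocation points control the generalization error \cite{luoyang}. These results do not say how to find the network in polynomial time. Greedy training, for example, has a convergence theory, but each step requires a nonconvex search over all neurons \cite{siegel}.

In practice, training is improved by changing the collocation points. The residual-based adaptive distribution (RAD) method \cite{wu} draws a large uniform pool and selects points from it. Luo, Yang, Yuan, Xu and Hao \cite{rsmote} proposed RSmote, which dispenses with the large pool and creates points by SMOTE interpolation \cite{smote}. They report its clearest advantages in high dimensions. Their analysis compares sample bounds for regions of different regularity. Those bounds are exponential in the dimension, and they apply equally to any method that puts more points in the rough region. This leaves a basic question: \emph{in high dimensions, can interpolated points achieve something that no selection from a random pool can?}

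There is a reason to expect a negative answer. Almost all the volume of a high-dimensional ball is near its boundary, and interpolation moves points inward. Synthetic points therefore fall in a region that the loss function hardly sees.

We show that the answer is nevertheless positive, under a standard hardness assumption. Two children of the same SMOTE parent share a common summand. The product of the source values at these children gives an unbiased estimate of a covariance operator, from which features can be learned one layer at a time. At first these features are known to be useful only in the inner region. An analytic continuation argument shows that they remain useful on the whole ball.

Our contributions are the following.
\begin{itemize}
\item \textbf{Learning from SMOTE samples}: Every function of Barron norm at most $B$ can be recovered to $L^2$ accuracy $\varepsilon$ in time $\poly(d,B,1/\varepsilon)$ from random points and two generations of SMOTE points. This holds for Gaussian points in every dimension, and for uniform points in the ball when $2dB/\varepsilon\le e^{c_0d}$ (Theorem~\ref{t.learn}).
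\item \textbf{A polynomial-time solver}: In the same range, for the Poisson equation on the ball with such a source and zero boundary values, we compute a tanh network with full PINN loss at most $\varepsilon^2$. No optimization oracle is assumed (Theorem~\ref{t.pde}).
\item \textbf{A dimension-free three-spheres inequality}: A Barron function that is small under isotropic Gaussians with variances in an interval is small at any other fixed variance, with a H\"older exponent independent of $d$ (Proposition~\ref{p.three}).
\item \textbf{A lower bound for selection}: If lattice problems are hard for quantum computers, no polynomial-time method that evaluates the source only on a uniform pool solves the same Poisson problems to a fixed accuracy (Theorem~\ref{t.lower}).
\end{itemize}

\section{Preliminaries}

\subsection{Physics-informed neural networks}

Let $\Omega$ be the unit ball of $\RR^d$. We study
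\begin{equation}\label{e.pde}
-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Write $\|\cdot\|_\Omega$ and $\|\cdot\|_{\partial\Omega}$ for the $L^2$ norms of the uniform probability measures. The PINN loss of a network $\phi$ is
\[
\mathcal R(\phi)=\|\Delta\phi+f\|_\Omega^2+\|\phi\|_{\partial\Omega}^2 .
\]

\begin{definition}[Barron class \cite{barron}]
For $B\ge1$, the class $\mathcal B(B)$ consists of the real functions on $\RR^d$ of the form
\[
f(x)=\int e^{i\omega\cdot x}\,\nu(d\omega),\qquad \int(1+|\omega|)\,|\nu|(d\omega)\le B,
\]
where $\nu$ is a complex measure.
\end{definition}

Such a function is bounded by $B$ and is $B$-Lipschitz. For problem \eqref{e.pde}, only its values in $\Omega$ are available to the algorithm. On $\Omega$, every shallow network $\sum_jc_j\tanh(w_j\cdot x+b_j)$ agrees with a Barron function of norm $O(\sum_j|c_j|(1+|w_j|)^2)$, as one sees by cutting off each ridge profile smoothly outside $[-1,1]$.

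Running time counts arithmetic operations, evaluations of $f$ and of elementary functions, and random draws. We write $\gamma_s=N(0,\frac sdI_d)$, so that $|x|^2\approx s$ under $\gamma_s$ and $\gamma_s*\gamma_t=\gamma_{s+t}$.

\subsection{Residual-based sampling methods for PINNs}

\begin{definition}
A method is \emph{pool-based} if its only information about $f$ is a list of pairs $(x_i,f(x_i))$, where the $x_i$ are independent and uniform on $\Omega$.
\end{definition}

Such a method may select, weight and reuse the points in any way, with any architecture and optimizer. The definition covers RAD \cite{wu}, residual-based refinement \cite{deepxde} and retain--resample--release sampling \cite{daw} with uniform candidates. It does not cover methods that generate new locations, such as RSmote or DAS-PINNs \cite{das}.

Learning theory provides the closest results. For Gaussian random examples, a cosine neuron with a small amount of noise is already hard under lattice assumptions \cite{clwe,szb}, whereas positive combinations of ReLUs can be learned in polynomial time \cite{ddwz,zheng}. With freely placed queries, exact ReLU networks of width $k$ can be learned in polynomial time by using their piecewise linear structure \cite{ckm}. Diakonikolas et al.\ \cite{dkktz} compete with such networks on arbitrary labels in time $\poly(d)2^{\poly(k/\varepsilon)}$, and so separate queries from random examples. Our problem differs in two respects. The target is an arbitrary Barron function, with no bound on the width and no sign condition. Moreover, every evaluation must lie in the convex hull of a few random points.

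\subsection{Imbalanced learning}

SMOTE \cite{smote} enlarges a minority class by forming points
\[
x+\alpha(x'-x),\qquad 0\le\alpha\le1,
\]
from a parent $x$ and a partner $x'$. We call this a \emph{SMOTE move}. In \cite{smote,rsmote} the partner is a nearest neighbor and $\alpha$ is uniform. Here partners are taken within independent groups of six points, and the weights are prescribed without looking at $f$. Uniform weights also suffice, as explained after Theorem~\ref{t.pde}.

\section{SMOTE-based sampling algorithm}

\subsection{Contraction phenomenon}

SMOTE is known to reduce the variance of high-dimensional data \cite{blagus}. On the ball, this effect has a precise form. Uniform points are dominated by $\gamma_1$, while one SMOTE move produces $\gamma_s$ for a range of smaller values of $s$.

\begin{property}[Scales of original and synthetic points]\label{pr}
There are absolute constants $c,C>0$ such that the following hold.
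\begin{enumerate}
\item[(a)] Let $\rho(x)=e^{d(|x|^2-1)/2}\mathbf 1_\Omega(x)\le1$. The uniform measure on $\Omega$ equals $\kappa\rho\gamma_1$, where $1\le\kappa\le C\sqrt d$. Moreover, $|\Omega|^{-1}\le C\sqrt d\,\gamma_1(x)$ for $|x|\le1+1/d$.
\item[(b)] Let $s\in[0.58,0.92]$. From independent uniform points $x_1,x_2\in\Omega$ one can generate $p\sim\gamma_s$ which, except with probability $Ce^{-cd}$, is a SMOTE move from $x_1$ toward $x_2$.
\end{enumerate}
\end{property}

\begin{proof}
A direct computation gives $\kappa=\Gamma(d/2+1)(2e/d)^{d/2}$. Part (a) follows from Stirling's formula and $d(1+1/d)^2\le d+3$.

For (b), draw $r^2$ independently as $s\chi_d^2/d$. Except with probability $Ce^{-cd}$, we have $|x_1|^2\ge0.95$, $x_1\cdot x_2\le0.1$ and $0.55\le r^2\le0.95$. The midpoint of $x_1$ and $x_2$ then has squared norm at most $0.55$. Let $p$ be the first point of norm $r$ on the segment from $x_1$ to $x_2$. On the exceptional event, put $p=rx_1/|x_1|$. The law of $p$ is rotation invariant and $|p|=r$, so $p\sim\gamma_s$.
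\end{proof}

We analyze the algorithm with these exactly Gaussian points. The algorithm itself stops if the exceptional event occurs, and we count that as a failure.

\subsection{Sampling and training algorithm}

Fix $\alpha_0\in(0,1)$, an upper bound for the second SMOTE weight. Let $m\ge64$ be a power of two with $4/(3m)\le\alpha_0^2$. From now on, constants and degrees of polynomials may depend on $\alpha_0$, but on nothing else unless stated. Given a power of two $R\ge\max(d,m)$, set
\[
K=R^6,\qquad D=3R^{14},\qquad J=\log_2(K/m),\qquad t_j=2^j/K\quad(0\le j\le J).
\]
In particular, $t_J=1/m$.

\paragraph{Over-sampling}
A \emph{sibling pair of level $j$} is generated from six fresh uniform points. Draw $S$ uniformly from $[3/5,2/3]$, and put
\[
\alpha=(4t_j/3)^{1/2}\le\min(\alpha_0,0.145),\qquad s=\frac{S-t_j}{(1-\alpha)^2}\in[0.58,0.92].
\]
In the first generation, Property~\ref{pr}(b) gives a parent $p\sim\gamma_s$ and two partners $q,q'\sim\gamma_{3/4}$. The second generation is
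\begin{equation}\label{e.pair}
X=p+\alpha(q-p)=z+y,\qquad X'=p+\alpha(q'-p)=z+y',
\end{equation}
where $z=(1-\alpha)p$, $y=\alpha q$ and $y'=\alpha q'$. Given $S$, these three vectors are independent, with $z\sim\gamma_{S-t_j}$ and $y,y'\sim\gamma_{t_j}$. Except with exponentially small probability, $X$ and $X'$ lie in the ball of radius $0.9$, whose relative volume is $0.9^d$.

\paragraph{Splitting}
For a tuple $\xi$ of vectors, write $\Sigma\xi$ for their sum. Define
\[
\spl_k(y)=\big(y/k+\zeta_i-\bar\zeta\,\big)_{i=1}^k ,
\]
where the $\zeta_i\sim\gamma_{1/K}$ are fresh independent vectors with average $\bar\zeta$. The entries sum to $y$. If $y\sim\gamma_{k/K}$, they are independent with law $\gamma_{1/K}$. Splitting requires no evaluation of $f$.

\paragraph{Feature selection}
Let $H_j=L^2(\gamma_{1/K}^{\otimes2^j})$, so that $H_j=H_{j-1}\otimes H_{j-1}$. We build spaces $U_j\subset H_j$ of dimension at most $D$, with explicit orthonormal bases. The space $U_0$ consists of the affine functions. Given $U_{j-1}$, let $w$ be the vector of product basis functions of $W_j=U_{j-1}\otimes U_{j-1}$. Over $n$ fresh sibling pairs of level $j$, average the matrices
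\begin{equation}\label{e.Q}
f(X)f(X')\,w(\xi)w(\xi')^{\mathsf T},\qquad \xi=\spl_{2^j}(y),\quad\xi'=\spl_{2^j}(y').
\end{equation}
Let $\widehat Q_j$ be the symmetric part of the average. Its $D$ largest eigenvalues define $U_j\subset W_j$. If $\dim W_j\le D$, we take $U_j=W_j$.

\paragraph{Fitting}
Let $\Psi$ be the vector of product basis functions of $U_J^{\otimes m}$. It has at most $D^m$ entries. With $\xi\sim\gamma_{1/K}^{\otimes K}$, $x=\Sigma\xi$ and $M=RD^m$, define
\begin{equation}\label{e.Ab}
A=I-\E\big[(1-\rho(x))\mathbf 1_{|\Psi|\le M}\,\Psi\Psi^{\mathsf T}\big],\qquad
b=\E\big[\rho(x)f(x)\Psi\big].
\end{equation}
The matrix $A$ does not involve $f$. By Property~\ref{pr}(a), $b$ is the mean of $\kappa^{-1}f(x)\Psi(\spl_K(x))$ over uniform $x\in\Omega$. We estimate both by averages of $n$ samples.

\begin{algorithm}[ht]
\caption{Learning from SMOTE siblings}\label{alg}
\begin{algorithmic}[1]
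\State Let $U_0$ be the space of affine functions;
\For{$j=1,\dots,J$}
\State Generate $n$ sibling pairs of level $j$ by \eqref{e.pair};
\State Form $\widehat Q_j$ from \eqref{e.Q} and let $U_j$ be its leading eigenspace;
\EndFor
\State Compute estimates $\widehat A,\widehat b$ of \eqref{e.Ab}, using uniform points for $\widehat b$;
\State Find $\widehat c$ minimizing $c^{\mathsf T}(\widehat A+I/R)c-2\widehat b\cdot c$ over $|c|\le B$, to within $B^2/R$;
\State Draw $\zeta_1,\dots,\zeta_K$ once, and return $\widehat f(x)=\widehat c\cdot\Psi(\spl_K(x))$.
\end{algorithmic}
\end{algorithm}

The output is a polynomial of degree at most $K$. It is given by a circuit of affine gates and binary product gates, of size $\poly(R)$ and depth $O(\log R)$.

Several ingredients are borrowed. Compression from the leaves to the root is the hierarchical singular value decomposition \cite{grasedyck}, used with point evaluations in \cite{nouy} and, in a related form, for moment tensors in \cite{liliu,dk}. Estimation from two points with a shared part goes back to the Goldreich--Levin and Kushilevitz--Mansour algorithms \cite{km}. The telescoping in Proposition~\ref{p.features} follows the analysis of matrix product state learning in \cite{bakshi}. What we add is the realization of this structure by SMOTE moves, and the proof that features learned at the contracted scale work at the original scale.

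\section{Theoretical analysis}

\subsection{Error in solving PDEs}

The loss controls the error of the solution:
\begin{equation}\label{e.stab}
\|\phi-u\|_\Omega\le\frac1{2d}\|\Delta\phi+f\|_\Omega+\|\phi\|_{\partial\Omega}.
\end{equation}
Indeed, the Green kernel is symmetric and positive with integral $(1-|x|^2)/(2d)$, so its operator norm is at most $1/(2d)$. The remaining part of $\phi-u$ is harmonic, and the spherical means of its square increase with the radius.

The next proposition reduces the PDE to the approximation of its source. Building networks from random walks is an idea of Grohs and Herrmann \cite{grohs}, among others. We use a version that also controls the residual.

\begin{proposition}\label{p.solve}
Let $T\ge\max(2,d,1/\varepsilon)$. Let $g$ be a polynomial of degree at most $T$ with $\|g\|_{L^2(\gamma_1)}\le T$. Suppose that $g$ is given by a circuit as above, of depth $O(\log T)$, whose size and coefficients are at most $T$. In time $\poly(T)$ one can compute a tanh network $\phi$ of depth $O(\log T)$ such that, with probability at least $0.96$,
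\[
\|\Delta\phi+g\|_\Omega+\|\phi\|_{\partial\Omega}\le\varepsilon .
\]
\end{proposition}

\begin{proof}
In this proof, norms and inner products refer to the measure $dx/|\Omega|$ on $\RR^d$. Take $\eta\le1/d$ and $h=1/\lceil d/\eta^3\rceil$, and let $\Omega'$ be the ball of radius $1+\eta$. The Hermite expansion gives $\|\nabla g\|^2_{L^2(\gamma_1)}\le dT\|g\|^2_{L^2(\gamma_1)}$, and the same holds for each derivative of $g$. By Property~\ref{pr}(a), $\|g\|_{H^2(\Omega')}\le\poly(T)$ uniformly in $\eta$. Set $g=0$ outside $\Omega'$.

Let $\chi_0$ equal $1$ on $(-\infty,0]$, $p(t)=1-10t^3+15t^4-6t^5$ on $[0,1]$, and $0$ on $[1,\infty)$. Put $\chi(x)=\chi_0((|x|^2-1)/\eta)$. Then $\chi\in C^2$, $0\le\chi\le1$, $\chi=1$ on $\Omega$, and $\chi=0$ outside $\Omega'$.

\emph{Step 1: the interior residual.} Let $P_t=e^{t\Delta}$ and $\mathcal A=\chi P_h$. For $v$ supported in $\Omega'$ we have $|\mathcal A^kv|\le\mathbf 1_{\Omega'}P_{kh}|v|$. Looking at one coordinate shows that $P_6\mathbf 1_{\Omega'}\le4/\sqrt{24\pi}<1/2$. Schur's test and iteration give $\|\mathcal A^kv\|\le2^{-\lfloor kh/6\rfloor}\|v\|$. For an integer $\ell\ge1$, put $k_*=6\ell/h$ and
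\[
v=h\sum_{k=0}^{k_*}\mathcal A^k(\chi g),\qquad
g'=g-\mathbf 1_{\Omega'}P_h\mathcal A^{k_*}(\chi g),\qquad
\psi=\frac1h\int_0^hP_tv\,dt .
\]
Then $\|v\|\le12\|g\|$, $\|g'-g\|\le2^{-\ell}\|g\|$, and
\begin{equation}\label{e.v}
v=\chi\,(hg'+P_hv).
\end{equation}
Since $\Delta\psi=(P_hv-v)/h$, we have $-\Delta\psi=g'$ in $\Omega$.

\emph{Step 2: the boundary values.} By \eqref{e.v} and $\chi^2\le\chi$, we have $v^2\le v(hg'+P_hv)$. The Fourier multiplier of $v\mapsto\psi$ is $(1-e^{-h|\omega|^2})/(h|\omega|^2)\le1$. Hence
\[
\|\nabla\psi\|^2\le h^{-1}\langle v,v-P_hv\rangle\le\langle v,g'\rangle\le24\|g\|^2 .
\]
The convolution kernel of $v\mapsto\psi$ has mass at most $2dh/\eta^2\le2\eta$ outside the ball of radius $\eta$. Therefore $\|\psi\mathbf 1_{|x|\ge1+2\eta}\|\le2\eta\|v\|$. Integrate along rays from radius $1$ to radius $r$, and average over $r\in[1+2\eta,1+3\eta]$. This gives
\[
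\|\psi\|_{\partial\Omega}^2\le\frac2\eta\|\psi\mathbf 1_{|x|\ge1+2\eta}\|^2+6\eta\|\nabla\psi\|^2\le C\eta\|g\|^2 .
\]
With $\ell=O(\log T)$ and $\eta=1/\poly(T)$, we obtain $\|\Delta\psi+g\|_\Omega+\|\psi\|_{\partial\Omega}\le\varepsilon/3$.

\emph{Step 3: sampling.} Let $Z_0\sim N(0,2tI)$ with $t$ uniform on $[0,h]$, and let the increments $Z_k-Z_{k-1}$ be independent $N(0,2hI)$ vectors. Then $\psi=\E Y$, where
\[
Y(x)=h\sum_{k=0}^{k_*}g(x+Z_k)\prod_{l=0}^k\chi(x+Z_l).
\]
Leibniz's rule and translation invariance give $\|Y\|_{H^2(\RR^d)}\le\poly(T)$ for every realization. An average of $N$ independent copies therefore has mean squared $H^2$ error at most $\poly(T)/N$. This also controls the boundary values, because the divergence theorem gives $\|\varphi\|_{\partial\Omega}^2\le2\|\varphi\|_\Omega^2+\|\nabla\varphi\|_\Omega^2$. So for $N=\poly(T)$, the added error is at most $\varepsilon/3$ with probability $0.98$. With probability $0.98$, all the $Z_k$ also have polynomial size.

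\emph{Step 4: conversion to a network.} Because of the factor $\chi(x+Z_k)$, we may use the original polynomial $g$ in $Y$. With $H$ the Heaviside function,
\[
\chi_0(t)=1+(p(t)-1)H(t)-p(t)H(t-1).
\]
The polynomial factors vanish to third order at the jumps. Replacing $H(t)$ by $(1+\tanh\Lambda t)/2$ thus changes $\chi_0$ by $O(1/\Lambda)$ in $C^2(\RR)$. As in \cite{deryck}, the functions
\[
\frac{\tanh\lambda t}{\lambda},\qquad
\frac{\tanh(1+\lambda t)+\tanh(1-\lambda t)-2\tanh1}{\lambda^2\tanh''(1)}
\]
approximate $t$ and $t^2$, together with two derivatives, with error $O(\lambda^2(1+|t|)^4)$. They implement wires and, by polarization, product gates.

Multiply the factors of $Y$ in binary trees. The resulting circuit has polynomial size and depth $O(\log T)$. Its values, its derivatives and the amplification of errors are therefore at most $\exp(\poly(T))$ on $\overline\Omega$. Choosing first $\Lambda$ and then $1/\lambda$ of this order makes the last error at most $\varepsilon/3$.
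\end{proof}

\subsection{Feature spaces and hypothesis spaces}

Fix $f\in\mathcal B(B)$, and allow each evaluation of $f$ to have an arbitrary error of size at most $\delta\le1$. Let
\[
g(x)=\int_{|\omega|\le R}e^{i\omega\cdot x}\,\nu(d\omega),\qquad\text{so that}\quad\|f-g\|_\infty\le B/R .
\]
Define $f_{j,z}\in H_j$ by $f_{j,z}(\xi)=f(z+\Sigma\xi)$, and define $g_{j,z}$ in the same way. Let $\Pi_j$ be the orthogonal projection onto $U_j$. We first show that $U_J$ captures the translates of $g$ at the scales visited by the synthetic points.

\begin{proposition}\label{p.features}
Let $n$ and $1/\delta$ be sufficiently large polynomials in $R$. With probability at least $0.99$, the space $U_J$ satisfies
\[
\E_S\,\E_{z\sim\gamma_{S-1/m}}\|(I-\Pi_J)g_{J,z}\|^2\le3B^2/R .
\]
\end{proposition}

\begin{proof}
Let $Q_j=\E_S\E_{z\sim\gamma_{S-t_j}}f_{j,z}\otimes f_{j,z}$. This is a positive operator on $H_j$ with trace at most $B^2$. By \eqref{e.pair}, the matrix \eqref{e.Q} is an unbiased estimate of its compression $Q_j|_{W_j}$. The tuples $\xi,\xi'$ are independent, and $\E|w(\xi)|^2=\dim W_j\le D^2$. Conditionally on the earlier levels,
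\[
\E\big\|\widehat Q_j-Q_j|_{W_j}\big\|_F\le B^2D^2/\sqrt n+3B\delta D^2 .
\]
By Markov's inequality, with probability $0.99$ this error is at most $B^2/(2D)$ at every level. We allow the eigensolver a backward error of the same size. The $(D+1)$st eigenvalue of $Q_j|_{W_j}$ is at most $B^2/D$, so Weyl's inequality gives
\begin{equation}\label{e.discard}
\E|\langle f_{j,z},a\rangle|^2\le\frac{3B^2}{D}\|a\|^2\qquad\text{for all }a\in W_j\ominus U_j .
\end{equation}
Taking real and imaginary parts extends this to complex $a$. We now fix spaces that satisfy \eqref{e.discard}.

Fix $|\omega|\le R$, and let $e_j(\xi)=e^{i\omega\cdot\Sigma\xi}$ at level $j$. These functions have norm one, and $e_J=e_j^{\otimes2^{J-j}}$. With $\mathcal P_j=\Pi_j^{\otimes2^{J-j}}$, write
\[
I-\Pi_J=(I-\mathcal P_0)+\sum_{j=1}^J(\mathcal P_{j-1}-\mathcal P_j).
\]
By Taylor's formula, $e_0$ is within $\frac12\|(\omega\cdot\xi)^2\|\le R^2/K$ of an affine function. Hence
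\[
\|(I-\mathcal P_0)e_J\|\le2^{J/2}R^2/K\le R^2/\sqrt K=1/R .
\]
For the other terms, let $\Pi_j'$ be the projection onto $W_j$. Then
\[
\mathcal P_{j-1}-\mathcal P_j=\sum_{l=1}^{2^{J-j}}\Pi_j^{\otimes(l-1)}\otimes(\Pi_j'-\Pi_j)\otimes(\Pi_j')^{\otimes(2^{J-j}-l)} .
\]
Each summand maps $e_J$ to a product $a\otimes a'$. Here $a\in W_j\ominus U_j$ depends on the $l$th block, $a'$ depends on the other blocks, and both have norm at most one.

Let $z\sim\gamma_{S-1/m}$, and let $z'$ be $z$ plus the sum of the other blocks. Given $S$, we have $z'\sim\gamma_{S-t_j}$. Integrating over the $l$th block first, the Cauchy--Schwarz inequality and \eqref{e.discard} give
\[
\E|\langle f_{J,z},a\otimes a'\rangle|\le\big(\E|\langle f_{j,z'},a\rangle|^2\big)^{1/2}\le B\sqrt{3/D}=\frac B{KR}.
\]
There are fewer than $K$ summands in total, so $\E|\langle f_{J,z},(I-\Pi_J)e_J\rangle|\le2B/R$. Integrating over $\omega$ gives $\E|\langle f_{J,z},(I-\Pi_J)g_{J,z}\rangle|\le2B^2/R$. Replacing $f_{J,z}$ by $g_{J,z}$ costs at most $B^2/R$ and proves the claim.
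\end{proof}

Proposition~\ref{p.features} concerns squared radii of about $2/3$ or less, while the loss is concentrated near radius one. The density ratio between these regions is exponential in $d$. The following inequality replaces that ratio by a power. Propagation of smallness is a classical tool. The point here is to apply it to the variance, which is a single complex variable in every dimension. Transfer inequalities for polynomials of bounded degree are given in \cite{kzz}.

\begin{proposition}[Three-spheres inequality]\label{p.three}
Let $0<s_1<s_2$ and $s_*>0$. There are $C>0$ and $\theta\in(0,1)$, depending only on these three numbers, with the following property. Let $a(\omega)$ be a measurable function with values in the unit ball of a separable Hilbert space, let $|\nu|(\RR^d)\le B$, and put
\[
F(z)=\int e^{i\omega\cdot z}a(\omega)\,\nu(d\omega),\qquad N(s)=\int\|F\|^2\,d\gamma_s .
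\]
Then
\[
N(s_*)\le CB^{2-2\theta}\Big(\frac1{s_2-s_1}\int_{s_1}^{s_2}N(s)\,ds\Big)^{\theta}.
\]
\end{proposition}

\begin{proof}
By scaling, take $B=1$. Expanding the square gives
\[
N(s)=\iint e^{-s|\omega-\omega'|^2/(2d)}\langle a(\omega),a(\omega')\rangle\,\nu(d\omega)\,\overline\nu(d\omega').
\]
Thus $N$ extends analytically to $\operatorname{Re}s>0$, where $|N|\le1$. Cauchy's estimate gives $|N'|\le1/s_1$ on $[s_1,s_2]$.

Let $\mu\le1$ be the maximum of $N$ on this interval. Then $N\ge\mu/2$ on a subinterval of length $\frac12\min(s_2-s_1,\mu s_1)$. Since $N\ge0$ on $[s_1,s_2]$, its average is at least $c\mu^2$, where $c$ depends only on $s_1$ and $s_2$.

The two-constants theorem \cite{ransford} gives $N(s_*)\le\mu^{\theta'}$. Here $\theta'>0$ is the harmonic measure of $[s_1,s_2]$ at $s_*$ in the right half-plane slit along that interval, and $\theta'=1$ if $s_*$ lies in the interval. The claim follows with $\theta=\theta'/2$.
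\end{proof}

An interval of scales is necessary. For $F(x)=e^{-|x|^2}-e^{-1/2}$ we have $N(1/2)=O(1/d)$, while $N(1)$ stays bounded away from zero. This is the role of the first SMOTE generation: it spreads the radii of the parents.

\begin{proposition}\label{p.approx}
On the event of Proposition~\ref{p.features}, there is a vector $c_*$ with $|c_*|\le B$ such that
\[
\E_{\xi\sim\gamma_{1/K}^{\otimes K}}\big(f(\Sigma\xi)-c_*\cdot\Psi(\xi)\big)^2\le CB^2R^{-\theta}.
\]
\end{proposition}

\begin{proof}
Whatever the space $U_J$ is, the function $F(z)=(I-\Pi_J)g_{J,z}$ has the form required in Proposition~\ref{p.three}, with $a(\omega)=\mathbf 1_{|\omega|\le R}(I-\Pi_J)e_J$. Apply that proposition with $s_1=3/5-1/m$, $s_2=2/3-1/m$ and $s_*=1-1/m$. By Proposition~\ref{p.features},
\[
N(1-1/m)\le CB^2R^{-\theta}.
\]
Regard $G(\xi)=g(\Sigma\xi)$ as an element of $H_J^{\otimes m}$. The sum of any $m-1$ blocks has law $\gamma_{1-1/m}$. Applying $I-\Pi_J$ to one block of $G$ therefore gives a function of squared norm $N(1-1/m)$. The $m$ projections commute, so
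\[
\|G-\Pi_J^{\otimes m}G\|^2\le m\,N(1-1/m).
\]
Let $c_*$ be the coefficient vector of $\Pi_J^{\otimes m}G$, and use $\|G\|\le B$ and $\|f-g\|_\infty\le B/R$.
\end{proof}

\subsection{Sampling with SMOTE}

\begin{theorem}\label{t.learn}
Fix $\alpha_0\in(0,1)$. There are constants $c_0,C_0>0$ such that the following holds. Let $B\ge1$, $\varepsilon\in(0,1)$ and $L=2dB/\varepsilon$, and suppose that $L\le e^{c_0d}$. Let $f\in\mathcal B(B)$ be evaluated with errors at most $L^{-C_0}$. For suitable $R$ and $n$, Algorithm~\ref{alg} runs in time $L^{C_0}$ and, with probability at least $0.95$, returns $\widehat f$ with
\[
\|\widehat f-f\|_\Omega\le\varepsilon,\qquad\|\widehat f\|_{L^2(\gamma_1)}\le10B .
\]
It evaluates $f$ only at uniform points and at the sibling pairs \eqref{e.pair}, all chosen independently of $f$.

If the original points are drawn from $\gamma_1$, the same holds with the error measured in $L^2(\gamma_1)$, and the condition $L\le e^{c_0d}$ is not needed.
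\end{theorem}

\begin{proof}
Condition on the event of Proposition~\ref{p.features}. Let $\bar\rho=1-(1-\rho)\mathbf 1_{|\Psi|\le M}$, so that $\rho\le\bar\rho\le1$. Since $\E\Psi\Psi^{\mathsf T}=I$, we have $A=\E[\bar\rho\,\Psi\Psi^{\mathsf T}]$. Therefore
\[
\mathcal E(c):=\E\big[\bar\rho\,(c\cdot\Psi-f)^2\big]=c^{\mathsf T}Ac-2\bar b\cdot c+\text{const},\qquad\bar b=\E[\bar\rho f\Psi].
\]
Moreover, $|\bar b-b|\le B\,\E|\Psi|^2/M\le B/R$.

The random matrix in the definition of $A$ has Frobenius norm at most $M^2$. The summands of $\widehat b$ have second moment at most $B^2D^m$, and the evaluation errors contribute at most $\delta D^{m/2}$ in expectation. So for $n$ and $1/\delta$ polynomial in $R$, with probability $0.99$,
\[
\|\widehat A-A\|\le1/R,\qquad|\widehat b-b|\le B/R .
\]
The quadratic problem in Algorithm~\ref{alg} is then convex and can be solved in polynomial time. On $|c|\le B$, its objective differs from $\mathcal E$ by a constant plus $O(B^2/R)$. Proposition~\ref{p.approx} and $\bar\rho\le1$ give $\mathcal E(\widehat c)\le CB^2R^{-\theta}$. By $\rho\le\bar\rho$ and Property~\ref{pr}(a),
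\[
\E_\zeta\|\widehat f-f\|_\Omega^2\le C\sqrt d\,B^2R^{-\theta},\qquad
\E_\zeta\|\widehat f\|_{L^2(\gamma_1)}^2=|\widehat c|^2\le B^2 .
\]
Choose $R=\poly(L)$ so that the first bound is at most $\varepsilon^2/100$. By Markov's inequality, both conclusions hold with probability $0.98$.

Property~\ref{pr}(b) is used $3nJ=\poly(L)$ times. If $c_0$ is small enough, the condition $2\le L\le e^{c_0d}$ makes the total probability of its exceptional event less than $0.01$. The failure probabilities add up to at most $0.05$.

For Gaussian points, $x_1+\beta(x_2-x_1)$ has law exactly $\gamma_s$ when $(1-\beta)^2+\beta^2=s$, so there is no exceptional event. The rest of the proof applies with $\rho=\kappa=1$.
\end{proof}

\begin{theorem}\label{t.pde}
Fix $\alpha_0\in(0,1)$. There are constants $c_0,C_0>0$ such that the following holds. Let $f\in\mathcal B(B)$, $\varepsilon\in(0,1)$ and $L=2dB/\varepsilon\le e^{c_0d}$. From values of $f$ at uniform points of $\Omega$ and at the sibling pairs \eqref{e.pair}, each with error at most $L^{-C_0}$, one can compute in time $L^{C_0}$ a tanh network $\phi$ of depth $O(\log L)$ such that, with probability at least $0.9$,
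\[
\mathcal R(\phi)\le\varepsilon^2\qquad\text{and}\qquad\|\phi-u\|_\Omega\le\varepsilon ,
\]
where $u$ solves \eqref{e.pde}.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t.learn} with accuracy $\varepsilon/2$. With probability $0.99$, the vectors $\zeta_i$ in $\widehat f$ have polynomial size, and hence so do all coefficients of its circuit. Apply Proposition~\ref{p.solve} to $\widehat f$ with accuracy $\varepsilon/2$ and $T=\poly(L)$. Then $\|\Delta\phi+f\|_\Omega+\|\phi\|_{\partial\Omega}\le\varepsilon$, and \eqref{e.stab} completes the proof.
\end{proof}

The tolerance $\delta=L^{-C_0}$ allows the SMOTE weights to be uniform, as in \cite{smote}. For each group of six points, redraw the five weights until each is within $\delta/(4B)$ of its prescribed value. This takes polynomially many draws in expectation. The siblings move by at most $\delta/B$, so the values of $f$ change by at most $\delta$.

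The construction also does not rely on exact real arithmetic. Every step has inverse-polynomial slack, and every function that is evaluated is a circuit of logarithmic depth with sensitivity at most $\exp(\poly(L))$. Polynomially many bits per number therefore suffice.

\subsection{Sampling from a pool}

\begin{assumption}\label{a}
For no polynomial approximation factor can the gap shortest vector problem on lattices (GapSVP) be solved in quantum polynomial time.
\end{assumption}

We use the following result of Bruna, Regev, Song and Tang \cite{clwe} on continuous learning with errors. It is their theorem with frequency parameter $2\sqrt d$, rescaled to $\gamma_1$. Let $\beta\in(0,1)$ be inverse polynomial in $d$, and let $\omega$ be uniform on the sphere of radius $\sqrt{8\pi}\,d$. Under Assumption~\ref{a}, no polynomial-time algorithm distinguishes, with constant advantage, independent samples
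\begin{equation}\label{e.clwe}
(x,\ \omega\cdot x+e\bmod2\pi),\qquad x\sim\gamma_1,\quad e\sim N(0,2\pi\beta^2),
\end{equation}
from samples whose second entry is uniform and independent of $x$.

Song, Zadik and Bruna \cite{szb} deduced that a noisy cosine is hard to learn. They also showed that a noiseless cosine is easy. Since the source of a PDE is usually known exactly, we hide the noise inside the Barron class.

\begin{theorem}\label{t.lower}
Suppose that Assumption~\ref{a} holds. There is no pool-based method running in time $\poly(d)$ which, for all large $d$ and all $f\in\mathcal B(7d)$, returns with probability at least $1/2$ a tanh network with $\|\Delta\phi+f\|_\Omega\le1/10$. This holds even if the method may read any number of digits of the exact values $f(x_i)$.
\end{theorem}

\begin{proof}
Suppose that such a method exists and uses $n=\poly(d)$ points. Put $N=dn^2$ and $\beta=1/(d\sqrt{nN})$. Keep each sample $(x,\vartheta)$ of the distinguishing problem with probability $\rho(x)$. By Property~\ref{pr}(a), a fraction $1/\kappa$ is kept, and the kept points are uniform on $\Omega$. Define the random function
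\[
r(x)=\frac1{100N}\sum_{l=1}^N\big(a_l\cos(k_l\cdot x)+b_l\sin(k_l\cdot x)\big),
\]
where $a_l,b_l\sim N(0,1)$ and $k_l\sim N(0,dI)$ are independent. Run the method, within its time bound, on the data $(x_i,\cos\vartheta_i+r(x_i))_{i\le n}$.

Consider the case \eqref{e.clwe}, and let $f=\cos(\omega\cdot x)+r$. With probability $1-o(1)$, we have $\|r\|_\infty\le0.02$ and $f\in\mathcal B(7d)$. We compare the supplied data with the exact values of this $f$.

Given the $x_i$ and $k_l$, the vector $(r(x_i))_i$ is Gaussian with covariance $10^{-4}N^{-1}\Gamma$, where
\[
\Gamma_{ii'}=\frac1N\sum_{l=1}^N\cos\big(k_l\cdot(x_i-x_{i'})\big).
\]
With probability $1-o(1)$, all the points are at mutual distance at least one. For such points, $\E\|\Gamma-I\|_F^2\le n^2(1/N+e^{-d})=o(1)$. Hence $\Gamma\succeq I/2$ with probability $1-o(1)$.

Now condition also on $\omega$ and the errors $e_i$. The supplied values and the exact values are Gaussian vectors with the same covariance, and their means differ by at most $(\sum_ie_i^2)^{1/2}$. When $\Gamma\succeq I/2$, their expected total variation distance is $O(\beta\sqrt{nN})=o(1)$. Consequently, with probability at least $1/2-o(1)$, the returned network satisfies
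\[
\|\Delta\phi+\cos(\omega\cdot x)\|_\Omega\le0.12 .
\]

Let $\psi$ be $-\Delta\phi$ clipped to $[-1,1]$, and estimate $\E|\psi(x)-\cos\vartheta|$ from fresh kept samples. On the event above, this mean is at most $0.12+o(1)$. If $\vartheta$ is uniform and independent of $x$, it is at least $\E|\cos\vartheta|=2/\pi$ for every $\psi$. We have distinguished the two cases with advantage $1/2-o(1)$, which is a contradiction.
\end{proof}

Take $B=7d$ and $\varepsilon=1/10$. For all large $d$, Theorem~\ref{t.pde} solves in polynomial time the problems that Theorem~\ref{t.lower} rules out. Under Assumption~\ref{a}, no residual-based selection rule and no polynomial enlargement of a uniform pool can replace two generations of interpolation.

\section{Conclusions}

For the Poisson equation with a Barron source on a high-dimensional ball, SMOTE points suffice to construct an accurate PINN in polynomial time. Under a lattice assumption, selection from a uniform pool does not. The advantage comes from the correlation between children of one parent, and the residual ranking of RSmote is not needed for it. The contraction caused by interpolation costs only a fixed power of the accuracy.

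These results concern the sampling operation. They do not prove convergence of RSmote with nearest neighbors and gradient-based training, and our exponents are too large for the algorithm to be practical. Rotational symmetry is also used in an essential way. On a cube, a Barron function can vanish on a contracted copy of the domain and be large near a face, so a different argument would be needed. Cubes, variable coefficients, a single SMOTE generation and gradient descent on sibling pairs are natural next questions.

\end{document}
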